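\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\hA}{\widehat{A}_1}
\newcommand{\hG}{\widehat{G}_1}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hk}{\widehat{\kappa}_D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{Linear loss of orthogonality in\\ randomized preconditioned Cholesky-QR}
\author{Claude}
\date{Autonomous unpublished manuscript}

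\begin{document}
\maketitle

\begin{abstract}
Garrison and Ipsen bound the deviation from orthonormality of randomized preconditioned Cholesky-QR in terms of the squared condition number $\kappa(A_1)^2$ of the preconditioned matrix, but observe only linear growth in their experiments. We prove the linear bound for the unmodified algorithm. It holds with high probability for every numerically full-rank input and all sub-Gaussian sketches, including nearly square ones. The reason is that a fixed column scaling, which leaves the computed factors unchanged, reduces $\kappa(A_1)$ to its square root. In the worst-case floating point analysis, the factor $\kappa(A_1)^2$ drops to $\ln^2(e\kappa(A_1))$. Both rates are sharp in the underlying perturbation models. For subsampled trigonometric transforms, the linear bound holds if the input is sufficiently incoherent, or if it is sufficiently tall and is smoothed twice. For a single cosine transform and general inputs, the linear bound is false.
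\end{abstract}

\section{Introduction}
Given $A\in\real^{m\times n}$ of full column rank and a random sketching matrix $\Omega\in\real^{c\times m}$ with $c\geq n$, randomized preconditioned Cholesky-QR computes the triangular QR factor $R_s$ of $\Omega A$, and then applies Cholesky-QR to $A_1\equiv AR_s^{-1}$. We ask how the accuracy of the computed factors $\hQ$ and $\hR$ depends on the quality of the preconditioner.

If each step commits a relative error of at most $\epsilon$, then the main theorem of Garrison and Ipsen \cite[Theorem 3.1]{GI24} gives, with $1\leq\eta\leq\kappa(A_1)$,
\begin{equation}\label{e_old}
\|I-\hQ^T\hQ\|=O\bigl(\epsilon\,\kappa(A_1)^2\bigr),\qquad
\frac{\|A-\hQ\hR\|}{\|A\|}=O\bigl(\epsilon\,\eta\,\kappa(A_1)\bigr),
\end{equation}
provided that $\epsilon\,\kappa(A_1)^2\kappa(R_s)$ is small. Their experiments \cite[section 5.2]{GI24} suggest that the deviation from orthonormality is proportional to $\kappa(A_1)$ instead. They leave this unproved.

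\subsection{Contributions}
Our results concern the algorithm as it stands, without shifts, pivoting or additional passes.
\begin{enumerate}
\item We strengthen \cite[Theorem 3.1]{GI24} for all preconditioners. The hypothesis is weaker, the bounds allow any column scaling, and the residual bound loses the factor $\kappa(A_1)$ (Theorem~\ref{t_det}).
\item For sub-Gaussian sketches and every numerically full-rank $A$, we show that with high probability
\[
\|I-\hQ^T\hQ\|=O\bigl(\epsilon\,\kappa(A_1)\bigr),\qquad
\frac{\|A-\hQ\hR\|}{\|A\|}=O\bigl(\epsilon\sqrt{\kappa(A_1)}\bigr),
\]
with constants that do not depend on $m$, $n$, $c$ or $A$ (Theorem~\ref{t_main} and Corollary~\ref{c_main}). The errors are measured after a scaling by powers of two, which does not affect the output. The failure probability decays exponentially in $c-n$, and Gaussian sketches may even be square.
\item In floating point arithmetic with unit roundoff $u$, the classical worst-case bound $O(mnu\,\kappa(A_1)^2)$ improves to $O(mnu\ln^2(e\kappa(A_1)))$ for the same sketches.
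\item The same bounds hold for subsampled cosine and Walsh--Hadamard transforms if $A$ is sufficiently incoherent, or if $A$ is sufficiently tall and is smoothed twice (Theorem~\ref{t_prob}).
\item The rates in items 2 and 3 for the deviation from orthonormality are attained by Gaussian sketches (Theorem~\ref{t_sharp}). For a single cosine transform and unrestricted $A$, the exponent two in (\ref{e_old}) cannot be lowered (Theorem~\ref{t_dct}).
\end{enumerate}
The gain in the exponents is largest for nearly square sketches, where $\kappa(A_1)$ can be of order $n$. We have not optimized the constants. Our a priori bounds do not cover numerically singular inputs, such as the test matrices with condition number $10^{15}$ in \cite{GI24}.

\subsection{Existing work}
We group the literature into deterministic algorithms, randomized algorithms, and results on random matrices.

\paragraph{Deterministic algorithms}
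Yamamoto et al.\ \cite{YNYF15} prove the bound $O(mnu\,\kappa^2)$ for one pass of Cholesky-QR on a matrix with condition number $\kappa$, and $O(mnu)$ for Cholesky-QR2. Shifted and mixed precision preconditioners are analyzed in \cite{FKNYY20,LF26}. That errors in a Cholesky factorization are governed by a diagonally scaled condition number is classical; see Demmel \cite{Dem89}, \cite[chapter 10]{Hig02}, and van der Sluis \cite{vdS69} on optimal scalings. We use this principle, and determine how much it yields for a random preconditioner.

\paragraph{Randomized algorithms}
Preconditioning with the triangular factor of a sketch comes from least squares solvers \cite{AMT10,RT08}. Its use in Cholesky-QR is developed and analyzed in \cite{Bal22,FGL21,GI24,HSBY23}, and with pivoting in \cite{Bal22,MBMDML23}. Recent work treats sketches in low precision \cite{GCI26}, and gives a componentwise analysis of a matrix-free version \cite{BMM26}. The guarantees in these papers either rest on an embedding that makes $\kappa(A_1)$ a constant, or grow with the square of the distortion. We are not aware of an earlier proof of the linear bound.

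\paragraph{Random matrices}
The distribution of the triangular factor of a Gaussian matrix is due to Bartlett \cite{Bar33}, and a diagonal reweighting of such a factor underlies the covariance estimator of James and Stein \cite{JS61}. The smallest singular value of a nearly square matrix with independent sub-Gaussian entries is bounded in \cite{RV09}. In our setting only the rows are independent, and we also need bounds on Schur complements. These are related to anisotropic local laws \cite{MM26}. We derive them from the leave-one-out identity of Marchenko--Pastur theory \cite{BS10}, and by revealing one row at a time. Letwin and Polavarapu \cite{LP26} use a similar sequential argument for random projectors. Embeddings with two rounds of smoothing are studied in \cite{Yang26}. Our counterexample starts from the coupon collector obstruction in \cite{HMT11,Tro11}.

\subsection{Overview}
We begin with a perturbation analysis for a fixed preconditioner (Section~\ref{s_det}). We then identify a deterministic property of the sketch that implies the linear bound (Section~\ref{s_graded}), and show that random sketches have this property (Section~\ref{s_rand}). The paper ends with lower bounds (Section~\ref{s_lower}).

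\subsection{Notation}
The two-norm is $\|\cdot\|$, and $\kappa(M)\equiv\|M\|\,\|M^\dagger\|$ for $M$ of full column rank. Singular values $\sigma_j(M)$ are in decreasing order, $e_j$ is column $j$ of the identity, and $M_{:,1:j}$ consists of the leading $j$ columns of $M$. Throughout, $A=QR$ is the thin QR factorization of $A\in\real^{m\times n}$ with $\rank(A)=n\geq2$, and triangular factors have positive diagonals. For a sketch with $c\geq n$ rows we set
\[
k_j\equiv c-j+1,\quad 1\leq j\leq n,\qquad\qquad \phi\equiv\frac{c}{k_n}=\frac{c}{c-n+1}.
\]
The constant $C\geq1$ may change from line to line. When $C$ appears in a hypothesis, it is taken large compared with the constants in the proof.

\section{Preconditioned Cholesky-QR}\label{s_det}
We describe the scale invariance of the algorithm in Section~\ref{s_exact}, state perturbation bounds in Section~\ref{s_pert}, and prove them in Section~\ref{s_detproof}.

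\subsection{Scale invariance in exact arithmetic}\label{s_exact}
Let $D$ be a positive diagonal matrix. If the preconditioner $R_s$ in Algorithm~\ref{alg_1} is replaced by $DR_s$, then $A_1$ and $R_2$ turn into $A_1D^{-1}$ and $R_2D^{-1}$, while $Q$ and $R$ stay the same. Thus $\kappa(A_1)$ is one of many condition numbers that belong to the same computation.

\begin{algorithm}[ht]
\caption{Preconditioned Cholesky-QR, as in \cite{GI24}}\label{alg_1}
\begin{algorithmic}[1]
\REQUIRE $A\in\real^{m\times n}$ of rank $n$, nonsingular upper triangular $R_s\in\real^{n\times n}$
\ENSURE Factors of $A=QR$
\STATE Solve $A_1R_s=A$
\STATE Multiply $G_1=A_1^TA_1$
\STATE Factor $G_1=R_2^TR_2$
\STATE Solve $QR_2=A_1$
\STATE Multiply $R=R_2R_s$
\end{algorithmic}
\end{algorithm}

\subsection{Perturbation analysis with column scaling}\label{s_pert}
We adopt the model of \cite{GI24},
\begin{equation}\label{e_model}
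\begin{gathered}
\hA R_s=A+E+E_s,\qquad \hG=\hA^T\hA+E_1,\qquad \hG+E_2=\hR_2^T\hR_2,\\
\hQ\hR_2=\hA+E_3,\qquad \hR=\hR_2R_s+E_4,
\end{gathered}
\end{equation}
where $E_1$ and $E_2$ are symmetric. For a positive diagonal $D$, the relative errors are
\begin{equation}\label{e_eps}
\begin{aligned}
\epsilon_A&\equiv\frac{\|E\|}{\|A\|},&
\epsilon_s&\equiv\frac{\|E_s\|}{\|A_1D^{-1}\|\,\|DR_s\|},&
\epsilon_1&\equiv\frac{\|D^{-1}E_1D^{-1}\|}{\|\hA D^{-1}\|^2},\\
\epsilon_2&\equiv\frac{\|D^{-1}E_2D^{-1}\|}{\|D^{-1}\hG D^{-1}\|},&
\epsilon_3&\equiv\frac{\|E_3D^{-1}\|}{\|\hA D^{-1}\|},&
\epsilon_4&\equiv\frac{\|E_4\|}{\|\hR_2R_s\|}.
\end{aligned}
\end{equation}
These are exactly the relative errors of \cite{GI24} for the preconditioner $DR_s$.

\begin{remark}\label{r_two}
Suppose the diagonal elements of $D$ are powers of two, and Algorithm~\ref{alg_1} runs in binary floating point arithmetic, without overflow or underflow, with conventional multiplication, substitution and Cholesky factorization. Rounding commutes with multiplication by a power of two, and all terms in any one sum carry the same scale factor. Hence the preconditioners $R_s$ and $DR_s$ produce identical $\hQ$ and $\hR$, and (\ref{e_eps}) are the errors actually committed in the run with $DR_s$. Every a priori bound on the normwise accuracy of the individual steps therefore applies to (\ref{e_eps}), just as it does for $D=I$.
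\end{remark}

\begin{theorem}\label{t_det}
Let $D$ be positive diagonal, and assume (\ref{e_model}) and (\ref{e_eps}). Define
\begin{align*}
\kappa_D&\equiv\kappa(A_1D^{-1}),&
\eta&\equiv\frac{\|A_1D^{-1}\|\,\|DR_s\|}{\|A\|}\leq\kappa_D,&
\theta&\equiv(\epsilon_A+\eta\epsilon_s)\,\kappa(A),\\
\hk&\equiv\kappa(\hA D^{-1}),&
\alpha&\equiv\bigl(\epsilon_1+(1+\epsilon_1)\epsilon_2\bigr)\hk^2,&
\beta&\equiv\epsilon_3\hk.
\end{align*}
If $\theta<1$, then $\rank(\hA)=n$ and $\hk\leq\kappa_D(1+\theta)/(1-\theta)$.

If $\rank(\hA)=n$ and $\alpha<1$, then $\hG+E_2$ is positive definite, and
\begin{align}
\kappa(\hR_2)&\leq\kappa(\hA)\sqrt{\frac{1+\alpha}{1-\alpha}},\label{e_cond}\\
\|I-\hQ^T\hQ\|&\leq\frac{\alpha+2\beta+\beta^2}{1-\alpha},\label{e_orth}\\
\frac{\|A-\hQ\hR\|}{\|A\|}&\leq\epsilon_A+\bigl(\epsilon_s+(1+\theta)\epsilon_3\bigr)\eta
+\epsilon_4(1+\beta)(1+\epsilon_A+\eta\epsilon_s)\sqrt{\frac{1+\alpha}{1-\alpha}}.\label{e_res}
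\end{align}
\end{theorem}

\begin{proof}
See Section~\ref{s_detproof}.
\end{proof}

For $D=I$, Theorem~\ref{t_det} compares with \cite[Theorem 3.1]{GI24} as follows.
\begin{enumerate}
\item The hypothesis in \cite{GI24} implies $\rank(\hA)=n$ and $\alpha<1$, and (\ref{e_orth}) never exceeds the corresponding bound there. To see this, put $\epsilon_F\equiv(\epsilon_A+\epsilon_s)\kappa(R_s)$, so that $\|\hA-A_1\|\leq\epsilon_F\|A_1\|$, and insert
\[
\kappa(\hA)\leq\kappa(\hA)^2\leq\frac{\kappa(A_1)^2(1+\epsilon_F)^2}{1-\kappa(A_1)^2(2\epsilon_F+\epsilon_F^2)}.
\]
\item The factor $\eta\,\kappa(A_1)$ that multiplies $\epsilon_4$ in \cite{GI24} is absent from (\ref{e_res}).
\item The error $E_1=-\epsilon\|A_1\|^2I$ alone causes breakdown or a deviation of at least $\epsilon\,\kappa(A_1)^2$. Unscaled norms of the errors can therefore never give a linear bound, which is why we need Remark~\ref{r_two}.
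\end{enumerate}

\subsection{Proof of Theorem~\ref{t_det}}\label{s_detproof}
We isolate the part of the argument that is used again in Section~\ref{s_graded}.

\begin{lemma}\label{l_core}
Assume (\ref{e_model}) and $\rank(\hA)=n$. Let $\alpha<1$ and $\beta$ be any numbers with
\begin{equation}\label{e_rel}
|x^T(E_1+E_2)x|\leq\alpha\|\hA x\|^2,\qquad\|E_3x\|\leq\beta\|\hA x\|\qquad\text{for all }x\in\real^n.
\end{equation}
Then $\hG+E_2$ is positive definite, (\ref{e_cond}) and (\ref{e_orth}) hold, and $\|\hQ\|\leq(1+\beta)/\sqrt{1-\alpha}$.
\end{lemma}

\begin{proof}
The first inequality in (\ref{e_rel}) gives
\begin{equation}\label{e_sandwich}
(1-\alpha)\|\hA x\|^2\leq x^T(\hG+E_2)x=\|\hR_2x\|^2\leq(1+\alpha)\|\hA x\|^2,
\end{equation}
which proves definiteness and (\ref{e_cond}). For $y=\hR_2x$ we have $\hQ y=\hA x+E_3x$. Thus $\|\hQ y\|\leq(1+\beta)\|\hA x\|$ and
$\bigl|\|\hQ y\|^2-\|y\|^2\bigr|\leq(\alpha+2\beta+\beta^2)\|\hA x\|^2$.
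Now use $\|\hA x\|^2\leq\|y\|^2/(1-\alpha)$.
\end{proof}

The proof of Theorem~\ref{t_det} has three steps.
\begin{enumerate}
\item Relate $\hA$ to $A_1$. From $DR_s=(A_1D^{-1})^\dagger A$ we get $\eta\leq\kappa_D$. Since $A^\dagger A_1=R_s^{-1}$,
\begin{equation}\label{e_mult}
\hA=\bigl(I+(E+E_s)A^\dagger\bigr)A_1,\qquad\|(E+E_s)A^\dagger\|\leq\theta.
\end{equation}
Hence $(1-\theta)\|A_1x\|\leq\|\hA x\|\leq(1+\theta)\|A_1x\|$ for all $x$, which proves the first claim.

\item Verify (\ref{e_rel}). We have $\|D^{-1}\hG D^{-1}\|\leq(1+\epsilon_1)\|\hA D^{-1}\|^2$, so that
\[
|x^T(E_1+E_2)x|\leq\bigl(\epsilon_1+(1+\epsilon_1)\epsilon_2\bigr)\|\hA D^{-1}\|^2\|Dx\|^2,\qquad
\|E_3x\|\leq\epsilon_3\|\hA D^{-1}\|\,\|Dx\|.
\]
As $\|\hA D^{-1}\|\,\|Dx\|\leq\hk\|\hA x\|$, Lemma~\ref{l_core} applies.

\item Bound the residual. The model implies
\begin{equation}\label{e_resid}
\hQ\hR-A=E+E_s+E_3R_s+\hQ E_4.
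\end{equation}
Here $\|E_s\|=\epsilon_s\eta\|A\|$, and step~1 gives $\|E_3R_s\|\leq\|E_3D^{-1}\|\,\|DR_s\|\leq\epsilon_3(1+\theta)\eta\|A\|$. By (\ref{e_sandwich}),
\[
\|E_4\|=\epsilon_4\|\hR_2R_s\|\leq\epsilon_4\sqrt{1+\alpha}\,\|\hA R_s\|\leq\epsilon_4\sqrt{1+\alpha}\,(1+\epsilon_A+\eta\epsilon_s)\|A\|.
\]
The bound on $\|\hQ\|$ in Lemma~\ref{l_core} completes the proof of (\ref{e_res}).\qed
\end{enumerate}

\section{Preconditioning with a graded sketch}\label{s_graded}
We introduce graded sketches in Section~\ref{s_sqrt}, state the main error bounds in Section~\ref{s_main}, and prove them in Section~\ref{s_mainproof}. This section is deterministic.

\subsection{Graded sketches in exact arithmetic}\label{s_sqrt}
The leading $j$ columns of a sketch with $c$ rows are oversampled by $c-j$ rows. Early columns are therefore sketched better than late ones. The next definition quantifies this, for sketches normalized so that $\Ex[\Omega^T\Omega]=cI$.

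\begin{definition}\label{d_graded}
Let $K\geq1$. A matrix $X\in\real^{c\times n}$ is \emph{$K$-graded} if for $1\leq j\leq n$,
\begin{gather}
\sigma_j(X_{:,1:j})\geq\frac{k_j}{K\sqrt c},\tag{G1}\label{G1}\\
\min_{v\in\spn\{e_1,\dots,e_{j-1}\}}\|X(y+v)\|\leq K\sqrt{k_j}\,\|y\|\quad\text{for all }y\in\real^n,\tag{G2}\label{G2}\\
\kappa(X)\geq\phi/K.\tag{G3}\label{G3}
\end{gather}
\end{definition}

\begin{lemma}\label{l_robust}
If $X$ is $K$-graded and $\|\widetilde X-X\|\leq\sqrt c/(2K\phi)$, then $\widetilde X$ is $3K$-graded.
\end{lemma}

\begin{proof}
By (\ref{G1}) with $j=n$, we have $\|\widetilde X-X\|\leq\sigma_n(X)/2$. Thus $\frac12\|Xv\|\leq\|\widetilde Xv\|\leq\frac32\|Xv\|$ for all $v$.
\end{proof}

Partition the column indices into blocks, and define a scaling by powers of two,
\begin{equation}\label{e_D}
J_l\equiv\{j:16^lk_n\leq k_j<16^{l+1}k_n\},\qquad D_{jj}\equiv8^{-l}\ \text{ for }j\in J_l,\qquad0\leq l\leq\log_{16}\phi.
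\end{equation}
This scaling depends only on $c$ and $n$. It reduces the condition number of the preconditioned matrix to its square root.

\begin{lemma}\label{l_sqrt}
Let $X$ be $K$-graded, let $R_s$ be the triangular QR factor of $XR$, and let $A_1=AR_s^{-1}$. Then for $1\leq j\leq n$ and $x\in\real^n$,
\begin{equation}\label{e_profile}
\|(A_1)_{:,1:j}\|\leq\frac{K\sqrt c}{k_j},\qquad\|x_{j:n}\|\leq K\sqrt{k_j}\,\|A_1x\|.
\end{equation}
With $D$ from (\ref{e_D}),
\[
\phi/K\leq\kappa(A_1)\leq K^2\phi,\qquad\kappa(A_1D^{-1})\leq\tfrac{16}{3}K^2\sqrt\phi.
\]
\end{lemma}

\begin{proof}
The matrix $T\equiv R_sR^{-1}$ is the triangular QR factor of $X$, and $A_1=QT^{-1}$. Hence $\kappa(A_1)=\kappa(X)$, as in \cite{RT08}. The bounds on $\kappa(A_1)$ follow from (\ref{G3}), from (\ref{G1}) with $j=n$, and from (\ref{G2}) with $j=1$.

Since $T$ is upper triangular, $\|(A_1)_{:,1:j}\|=\|(T_{1:j,1:j})^{-1}\|=1/\sigma_j(X_{:,1:j})$, and the minimum in (\ref{G2}) equals $\|(Ty)_{j:n}\|$. With $x=Ty$ this proves (\ref{e_profile}). Apply the first bound in (\ref{e_profile}) at the largest index of each block, and the second at the smallest index,
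\begin{align*}
\|A_1D^{-1}\|^2&\leq\sum_l64^l\|(A_1)_{:,J_l}\|^2\leq\sum_l64^l\frac{K^2c}{256^lk_n^2}\leq\frac43\,\frac{K^2c}{k_n^2},\\
\|Dx\|^2&=\sum_l64^{-l}\|x_{J_l}\|^2\leq\sum_l64^{-l}K^216^{l+1}k_n\|A_1x\|^2\leq\frac{64}{3}K^2k_n\|A_1x\|^2.
\end{align*}
The second line bounds $\|(A_1D^{-1})^\dagger\|^2$, and the product of the two bounds is $\frac{256}{9}K^4\phi$.
\end{proof}

\subsection{Perturbation analysis for graded sketches}\label{s_main}
In contrast to \cite[Theorem 3.1]{GI24}, we also account for errors in the construction of the preconditioner. We let $R_s$ be the triangular QR factor of
\begin{equation}\label{e_sketch}
\Omega A+E_0,\qquad\epsilon_0\equiv\frac{\|E_0\|}{\sqrt c\,\|A\|},
\end{equation}
where $E_0$ collects the error in forming $\Omega A$ and the backward error of its factorization. All errors may depend on $\Omega$ in an arbitrary way.

\begin{theorem}\label{t_main}
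For every $K\geq1$ there is a constant $C$, depending only on $K$, with the following property. Let $\Omega Q$ be $K$-graded, let $R_s$ come from (\ref{e_sketch}) with $C\epsilon_0\,\phi\,\kappa(A)\leq1$, and let $A_1=AR_s^{-1}$. Then, with $D$ from (\ref{e_D}),
\begin{equation}\label{e_sqrt}
\phi/C\leq\kappa(A_1)\leq C\phi,\qquad\kappa(A_1D^{-1})^2\leq C\kappa(A_1).
\end{equation}
\begin{enumerate}
\item[(a)] \emph{Normwise errors.} Assume that the relative errors (\ref{e_eps}) are at most $\epsilon$, where
\[
C\epsilon\bigl(\kappa(A_1)+\sqrt{\kappa(A_1)}\,\kappa(A)\bigr)\leq1.
\]
Then $\hG+E_2$ is positive definite, and
\begin{align}
\|I-\hQ^T\hQ\|&\leq C(\epsilon_1+\epsilon_2)\,\kappa(A_1)+C\epsilon_3\sqrt{\kappa(A_1)},\label{e_linear}\\
\frac{\|A-\hQ\hR\|}{\|A\|}&\leq\epsilon_A+C(\epsilon_s+\epsilon_3)\sqrt{\kappa(A_1)}+C\epsilon_4.\label{e_linres}
\end{align}
\item[(b)] \emph{Floating point arithmetic.} Assume that $A$ and $R_s$ are floating point matrices, and that Algorithm~\ref{alg_1} runs as in Remark~\ref{r_two} with unit roundoff $u$. Put $\Lambda\equiv\ln(e\kappa(A_1))$. If
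\[
Cn^2u\,\kappa(A_1)\,\kappa(A)\leq1\qquad\text{and}\qquad Cmnu\,\Lambda^2\leq1,
\]
then the algorithm does not break down, and
\begin{equation}\label{e_log}
\|I-\hQ^T\hQ\|\leq Cmnu\,\Lambda^2,\qquad\frac{\|A-\hQ\hR\|}{\|A\|}\leq Cn^2u\,\Lambda.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{s_mainproof}.
\end{proof}

We point out three features of these bounds.
\begin{enumerate}
\item The smaller powers of $\kappa(A_1)$ are not paid for by factors of the dimensions. Part (a) contains none, and the factor $mn$ in (\ref{e_log}) is already present in \cite{YNYF15}.
\item For $c=n$ we have $\phi=n$. The normwise bound on the deviation drops from order $\epsilon n^2$ to $\epsilon n$. The floating point bound drops from order $mn^3u$ to $mnu\ln^2n$, which up to the logarithm is the order of the bound for Cholesky-QR2.
\item The residual in (\ref{e_log}) is almost independent of $\kappa(A_1)$, in line with the observations in \cite[section 5.1]{GI24}.
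\end{enumerate}

\subsection{Proof of Theorem~\ref{t_main}}\label{s_mainproof}
The proof has seven steps. The last five establish part (b).
\begin{enumerate}
\item Absorb the error in the sketch. We have $\Omega A+E_0=\widetilde XR$ with $\widetilde X\equiv\Omega Q+E_0R^{-1}$, and
$\|E_0R^{-1}\|\leq\epsilon_0\sqrt c\,\kappa(A)\leq\sqrt c/(2K\phi)$.
By Lemma~\ref{l_robust}, $\widetilde X$ is $3K$-graded. From now on we write $K$ for $3K$. Lemma~\ref{l_sqrt} gives (\ref{e_profile}) and (\ref{e_sqrt}).

\item Prove (a). In Theorem~\ref{t_det} we have $\eta\leq\kappa_D\leq C\sqrt{\kappa(A_1)}$. The hypothesis gives $\theta\leq1/2$, hence $\hk\leq3\kappa_D$, and then $\alpha\leq1/2$ and $\beta\leq1$. Now (\ref{e_orth}) and (\ref{e_res}) imply (\ref{e_linear}) and (\ref{e_linres}).

\item Collect the rounding errors. In (b) we have $E=0$. The standard bounds for matrix products, substitution, and a Cholesky factorization that runs to completion \cite[section 3.5, Theorems 8.5 and 10.3]{Hig02} imply
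\begin{gather*}
|E_s|\leq2nu|\hA||R_s|,\qquad|E_1|\leq2mu|\hA|^T|\hA|,\qquad|E_2|\leq3nu|\hR_2|^T|\hR_2|,\\
|E_3|\leq2nu|\hQ||\hR_2|,\qquad|E_4|\leq2nu|\hR_2||R_s|.
\end{gather*}
Put $\vartheta\equiv\|E_sA^\dagger\|$. From (\ref{e_mult}) and $\|R_s\|\leq\|A_1^\dagger\|\,\|A\|$ we obtain
\[
\vartheta\leq2n^2u\|\hA\|\,\|R_s\|\,\|A^\dagger\|\leq2n^2u(1+\vartheta)\kappa(A_1)\kappa(A).
\]
Hence $\vartheta\leq1/2$ and $\frac12\|A_1x\|\leq\|\hA x\|\leq\frac32\|A_1x\|$ for all $x$. In particular $\hk\leq3\kappa_D$, and (\ref{e_profile}) holds for $\hA$ with $2K$ in place of $K$.

\item Bound a weighted one-norm. Let $d_j\equiv\|\hA e_j\|\leq2K\sqrt c/k_j$ and $\nu(x)\equiv\sum_jd_j|x_j|$. The Cauchy--Schwarz inequality and (\ref{e_profile}) give
\[
\sum_{j\in J_l}d_j|x_j|\leq\sqrt{|J_l|}\,\frac{2K\sqrt c}{16^lk_n}\;2K\sqrt{16^{l+1}k_n}\,\|\hA x\|
=16K^2\sqrt{\frac{|J_l|\,c}{16^lk_n}}\;\|\hA x\|.
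\]
The last radicand is at most $32n$. For $c\leq2n$ this follows from $|J_l|\leq16^{l+1}k_n$, and for $c>2n$ from $|J_l|\leq n$ and $k_n>c/2$. There are at most $1+\log_{16}\phi\leq C\Lambda$ blocks, so
\begin{equation}\label{e_nu}
\nu(x)\leq C\sqrt n\,\Lambda\,\|\hA x\|.
\end{equation}

\item Rule out breakdown. Since $|(E_1)_{ij}|\leq2mu\,d_id_j$, we have $(\hG)_{jj}\leq2d_j^2$ and
$|x^TE_1x|\leq2mu\,\nu(x)^2\leq\frac14\|\hA x\|^2$. Also $d_j\leq\|\hA D^{-1}\|D_{jj}$. Therefore
\[
\sum_j(\hG)_{jj}x_j^2\leq2\|\hA D^{-1}\|^2\|Dx\|^2\leq2\hk^2\|\hA x\|^2\leq C\kappa(A_1)\,x^T\hG x.
\]
After symmetric scaling to unit diagonal, $\hG$ thus has smallest eigenvalue at least $1/(C\kappa(A_1))$, which by hypothesis exceeds $6n^2u$. By Demmel's criterion \cite[Theorem 10.7]{Hig02}, the factorization runs to completion if this eigenvalue exceeds $n\gamma/(1-\gamma)$, where $\gamma=(n+1)u/(1-(n+1)u)$. That threshold is at most $6n^2u$.

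\item Bound the deviation from orthonormality. From $\|\hR_2e_j\|^2\leq(\hG)_{jj}+3nu\|\hR_2e_j\|^2$ we get $\|\hR_2e_j\|\leq2d_j$. Thus
\[
|(E_1+E_2)_{ij}|\leq14mu\,d_id_j,\qquad\|E_3e_j\|\leq4n^{3/2}u\|\hQ\|\,d_j.
\]
By (\ref{e_nu}), the inequalities (\ref{e_rel}) hold with
\[
\alpha=Cmnu\Lambda^2\leq\tfrac12,\qquad\beta=Cn^2u\Lambda\|\hQ\|\leq\tfrac15\|\hQ\|.
\]
Lemma~\ref{l_core} gives $\|\hQ\|\leq\sqrt2(1+\|\hQ\|/5)$, so $\|\hQ\|\leq2$. Now (\ref{e_orth}) is the first bound in (\ref{e_log}).

\item Bound the residual. The second inequality in (\ref{e_profile}), applied to $R_sx$, gives $\|e_j^TR_s\|\leq K\sqrt{k_j}\|A\|$. With $\sum_jk_j^{-1/2}\leq2(\sqrt c-\sqrt{c-n})\leq2n/\sqrt c$, this yields
\[
\sum_jd_j\|e_j^TR_s\|\leq4K^2n\|A\|.
\]
Writing $|\hA||R_s|$ and $|\hR_2||R_s|$ as sums of $n$ outer products, we find $\|E_s\|+\|E_4\|\leq Cn^2u\|A\|$. Moreover $\|E_3R_s\|\leq\beta\|\hA R_s\|\leq\frac32\beta\|A\|$. Insert these bounds into (\ref{e_resid}).\qed
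\end{enumerate}

\section{Randomized preconditioned Cholesky-QR}\label{s_rand}
We state in Section~\ref{s_prob} that random sketches are graded. Section~\ref{s_lemmas} contains two lemmas, and Section~\ref{s_probproof} the proof.

\subsection{Random sketches are graded}\label{s_prob}
Even if $\Omega$ has independent entries, $\Omega Q$ in general does not. We work with a class of matrices that is closed under such products.

\begin{definition}\label{d_adm}
Let $h\geq1$. A random matrix is \emph{$h$-admissible} if its rows are independent, and each row $x^T$ satisfies $\Ex x=0$, $\Ex[xx^T]=I$, and
\begin{equation}\label{e_hw}
\Pb\bigl(|x^TBx-\tr B|>t\bigr)\leq2\exp\Bigl(-\frac1h\min\Bigl\{\frac{t^2}{\|B\|_F^2},\frac{t}{\|B\|}\Bigr\}\Bigr)
\end{equation}
for all symmetric $B\neq0$ and $t>0$.
\end{definition}

By the Hanson--Wright inequality \cite{RV13}, a matrix with independent sub-Gaussian entries of mean zero and variance one is $h$-admissible, where $h$ depends only on the largest sub-Gaussian norm of the entries. Gaussian and Rademacher matrices are examples. Admissibility is preserved under deleting rows, and under right multiplication by a fixed matrix with orthonormal columns.

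For the trigonometric sketches of \cite{AMT10,GI24}, let $F\in\real^{m\times m}$ be the orthogonal Walsh--Hadamard matrix or the orthogonal cosine matrix
\[
F_{0a}=\frac1{\sqrt m},\qquad F_{sa}=\sqrt{\frac2m}\cos\frac{\pi s(2a+1)}{2m},\qquad1\leq s<m,\quad0\leq a<m.
\]
Let $\Xi$ and $\Xi'$ be diagonal matrices of independent random signs, and let $S\in\real^{c\times m}$ select $c$ independent uniformly distributed rows. The three random matrices are independent.

\begin{theorem}\label{t_prob}
Let $Q\in\real^{m\times n}$ have orthonormal columns and rows $q_a^T$, and let $c\geq n$.
\begin{enumerate}
\item[(i)] If $\Omega$ is $h$-admissible, then $\Omega Q$ is $K$-graded with probability at least $1-Ke^{-(c-n)/K}$, where $K$ depends only on $h$.
\end{enumerate}
For $0<\delta<1$ there is a $K$, depending only on $\delta$, such that $\Omega Q$ is $K$-graded with probability at least $1-\delta$ in each of the following cases.
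\begin{enumerate}
\item[(ii)] $\Omega$ is a standard Gaussian matrix.
\item[(iii)] $\Omega=\sqrt m\,SF\Xi$, and $\psi\equiv\sum_a\|q_a\|^4$ satisfies $K\psi\,c^{3/2}\phi^4\leq1$.
\item[(iv)] $\Omega=\sqrt m\,SF\Xi F\Xi'$, and $m\geq Kn^2c^{3/2}\phi^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{s_probproof}.
\end{proof}

The quantity in (iii) satisfies $\psi\leq n\mu$, where $\mu=\max_a\|q_a\|^2$ is the coherence of $Q$. We do not claim that the conditions in (iii) and (iv) are optimal, but Theorem~\ref{t_dct} shows that (iii) needs some condition. Combining Theorems \ref{t_main} and~\ref{t_prob} gives our main result.

\begin{corollary}[Linear loss of orthogonality]\label{c_main}
Let $A\in\real^{m\times n}$ have rank $n$, and let $\Omega\in\real^{c\times m}$ be $h$-admissible with $c\geq n$. There is a constant $C$, depending only on $h$, such that with probability at least $1-Ce^{-(c-n)/C}$ the bounds (\ref{e_sqrt})--(\ref{e_log}) hold simultaneously for all errors that satisfy the respective smallness conditions in Theorem~\ref{t_main}. In particular,
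\[
\|I-\hQ^T\hQ\|\leq C\epsilon\,\kappa(A_1)
\]
in the setting of Theorem~\ref{t_main}(a). In cases (ii)--(iv) of Theorem~\ref{t_prob}, the same is true with probability at least $1-\delta$, and with $C$ depending only on $\delta$.
\end{corollary}

\subsection{Two lemmas on admissible matrices}\label{s_lemmas}
Here $C$ depends only on $h$. Let $x^T$ be a row of an $h$-admissible matrix. If $\|w\|\leq1$, then (\ref{e_hw}) with $B=ww^T$ shows that
\begin{equation}\label{e_lin}
\Ex(w^Tx)^2\leq1,\qquad\Pb\bigl((w^Tx)^2>t\bigr)\leq Ce^{-t/C}.
\end{equation}
If $0\prec B\preceq I$ and $M\geq\tr B$, then $\|B\|_F^2\leq M$, and (\ref{e_hw}) shows that
\begin{equation}\label{e_quad}
\Pb\bigl(|x^TBx-\tr B|>M/2\bigr)\leq2e^{-M/(4h)},\qquad\Ex(x^TBx-\tr B)^2\leq CM.
\end{equation}
The first lemma counts small singular values in a smoothed way.

\begin{lemma}\label{l_trace}
Let $Y\in\real^{p\times N}$ be $h$-admissible with $p\geq N$. Define
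\[
b(z)\equiv z\tr\bigl((Y^TY+zI)^{-1}\bigr),\qquad z_r\equiv12r^2/p.
\]
For every real $r\geq p-N+1$,
\[
\Pb\bigl(z_r+b(z_r)<r\bigr)\leq4e^{-r/(4h)},\qquad\Pb\bigl(b(z_r)>48r\bigr)\leq24h\,e^{-r/(4h)}.
\]
\end{lemma}

\begin{proof}
Let $x_i^T$ be the rows of $Y$. The matrix $B_{-i}\equiv z(Y^TY-x_ix_i^T+zI)^{-1}$ is independent of $x_i$, and its trace $b_{-i}$ satisfies $b(z)\leq b_{-i}\leq b(z)+1$. Applying the Sherman--Morrison formula to each term of $N-b(z)=\sum_ix_i^T(Y^TY+zI)^{-1}x_i$ gives
\begin{equation}\label{e_loo}
b(z)+p-N=\sum_{i=1}^p\pi_i(z),\qquad\pi_i(z)\equiv\frac{z}{z+x_i^TB_{-i}x_i}.
\end{equation}
Each $\pi_i$ is nondecreasing in $z$, because $B_{-i}/z$ is decreasing. Call $i$ \emph{good at level $t$} if, for $z=z_t$,
\[
|x_i^TB_{-i}x_i-b_{-i}|\leq\tfrac12\max\{b_{-i},t\}.
\]
By (\ref{e_quad}), this fails with probability at most $2e^{-t/(4h)}$.

By Markov's inequality, at least $p/2$ indices are good at level $r$, except with probability $4e^{-r/(4h)}$. Suppose that this is so and that $z_r+b(z_r)<r$. Then $z_r+x_i^TB_{-i}x_i\leq\frac32(r+1)\leq3r$ for every good $i$. The right side of (\ref{e_loo}) is at least $pz_r/(6r)=2r$, while the left side is less than $2r$. This contradiction proves the first bound.

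Now let $t\geq r$. If $z_t+b(z_t)\geq t$ and $i$ is good at level $t$, then $z_t+x_i^TB_{-i}x_i\geq\frac12(z_t+b_{-i})\geq t/2$, and so $\pi_i(z_r)\leq\pi_i(z_t)\leq24t/p$. Hence $Z_i\equiv p\,\pi_i(z_r)/24$ satisfies $\Pb(Z_i>t)\leq6e^{-t/(4h)}$ for all $t\geq r$. Integration gives $\Ex(Z_i-r)_+\leq24h\,e^{-r/(4h)}$. By (\ref{e_loo}),
\[
b(z_r)\leq24\Bigl(r+\frac1p\sum_i(Z_i-r)_+\Bigr),
\]
and Markov's inequality together with $r\geq1$ proves the second bound.
\end{proof}

The second lemma bounds the distance of a column from the span of the others. It does not require the columns to be independent.

\begin{lemma}\label{l_dist}
Let $Y\in\real^{p\times N}$ be $h$-admissible with $p\geq N$, and let $r\geq p-N+1$ be an integer. With probability at least $1-Ce^{-r/C}$, there is a vector $v$ with $e_N^Tv=1$ and $\|Yv\|^2\leq Cr$.
\end{lemma}

\begin{proof}
We follow a diagonal element of a resolvent as the rows $x_1^T,\dots,x_p^T$ are added. There are four steps.
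\begin{enumerate}
\item Set up a recursion. Let $z\equiv\min\{r,z_r\}$ and
\[
B_l\equiv z\Bigl(zI+\sum_{i\leq l}x_ix_i^T\Bigr)^{-1},\qquad g_l\equiv e_N^TB_le_N,\qquad0\leq l\leq p.
\]
Then $0\prec B_l\preceq I$ and $g_0=1$. The Sherman--Morrison formula gives
\[
g_{l+1}=g_l(1-\omega_l),\qquad\omega_l\equiv\frac{\xi_l}{z+x_{l+1}^TB_lx_{l+1}},\qquad\xi_l\equiv(w_l^Tx_{l+1})^2,
\]
where $w_l\equiv B_le_N/\sqrt{g_l}$ has norm at most one, since $B_l^2\preceq B_l$.

Put $s_l\equiv\max\{N-l,r\}$ for $0\leq l<p$. At most $2r$ of these numbers equal $r$, and the others are distinct integers in $(r,N]$. With $\ln_+\equiv\max\{\ln,0\}$, this implies
\begin{equation}\label{e_sums}
\sum_ls_l^{-1}\leq\ln_+(N/r)+2,\qquad\sum_ls_l^{-3/2}\leq4,\qquad\sum_ls_l^{-2}\leq3/r.
\end{equation}

\item Bound the decrements. Define
\[
M_l\equiv\max\{z+\tr B_l,s_l\},\qquad\zeta_l\equiv\frac{|x_{l+1}^TB_lx_{l+1}-\tr B_l|}{M_l}.
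\]
Let $\mathcal E$ be the event that $z+b(z)\geq r$, and that $\zeta_l\leq1/2$ and $\xi_l\leq s_l/4$ for all $l<p$. By Lemma~\ref{l_trace}, (\ref{e_lin}) and (\ref{e_quad}), it fails with probability at most
$4e^{-r/(4h)}+\sum_lCe^{-s_l/C}\leq Ce^{-r/C}$.

The matrix $B_l$ has at least $N-l$ eigenvalues equal to one, and $\tr B_l\geq b(z)$. On $\mathcal E$ we therefore have $M_l=z+\tr B_l\geq s_l$, and
\[
\omega_l\leq\frac{\xi_l}{s_l(1-\zeta_l)}\leq\frac{\xi_l}{s_l}(1+2\zeta_l)\leq\frac{2\xi_l}{s_l}\leq\frac12.
\]
Since $-\ln(1-\omega)\leq\omega+\omega^2$ for $0\leq\omega\leq1/2$, it follows that on $\mathcal E$,
\[
-\ln g_p\leq\sum_{l<p}U_l,\qquad U_l\equiv\frac{\xi_l}{s_l}\min\Bigl\{3,\,1+2\zeta_l+\frac{4\xi_l}{s_l}\Bigr\}.
\]

\item Bound the sum. This step does not condition on $\mathcal E$. Let $\Ex_l$ be the expectation given $x_1,\dots,x_l$. By (\ref{e_lin}) and (\ref{e_quad}), we have $\Ex_l\xi_l\leq1$, $\Ex_l\xi_l^2\leq C$ and $\Ex_l\zeta_l^2\leq C/s_l$. The Cauchy--Schwarz inequality gives
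\[
\Ex_lU_l\leq s_l^{-1}+Cs_l^{-3/2}.
\]
Let $\lambda\equiv r/C_0$, so that $0\leq\lambda U_l\leq3\xi_l/C_0$. If $C_0$ is large enough in terms of $h$, then (\ref{e_lin}) gives $\Ex_l[U_l^2e^{\lambda U_l}]\leq Cs_l^{-2}$. From $e^t\leq1+t+t^2e^t$ for $t\geq0$ we obtain
\[
\Ex_le^{\lambda U_l}\leq\exp\bigl(\lambda s_l^{-1}+C\lambda s_l^{-3/2}+C\lambda^2s_l^{-2}\bigr).
\]
Iterating and using (\ref{e_sums}) yields $\Ex\exp(\lambda\sum_lU_l)\leq\exp(\lambda(\ln_+(N/r)+C))$. By Markov's inequality, $\sum_lU_l\leq\ln_+(N/r)+C+1$ except with probability $e^{-\lambda}$.

\item Construct $v$. By steps 2 and 3, $1/g_p\leq C\max\{1,N/r\}$ except with probability $Ce^{-r/C}$. The vector $v\equiv B_pe_N/g_p$ has $e_N^Tv=1$, and
\[
\|Yv\|^2\leq z\,v^TB_p^{-1}v=\frac{z}{g_p}\leq C\max\Bigl\{r,\frac{12rN}{p}\Bigr\}\leq12Cr.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{t_prob}}\label{s_probproof}
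Let $X\equiv\Omega Q$. The proof has eight steps. In the first four, $X$ is $h$-admissible, and $L$ is any integer that is large enough in terms of $h$.
\begin{enumerate}
\item Establish (\ref{G2}). Fix $j$, and let $P$ be the orthogonal projector onto $\range(X_{:,1:j-1})^\perp$. Condition (\ref{G2}) says that $\|PX\|\leq K\sqrt{k_j}$. The leading $j-1$ columns of $PX$ vanish. Take a $\frac12$-net of the unit sphere of $\spn\{e_j,\dots,e_n\}$ with at most $5^{n-j+1}\leq5^{k_j}$ points. For each point $y$, apply Lemma~\ref{l_dist} to $X[e_1,\dots,e_{j-1},y]$ with $r=Lk_j$. This gives $\|PXy\|^2\leq CLk_j$ on the whole net, and hence $\|PX\|\leq2\sqrt{CLk_j}$, except with probability
\[
5^{k_j}Ce^{-Lk_j/C}\leq Ce^{-Lk_j/(2C)}.
\]

\item Establish (\ref{G3}). Let $r\equiv Lk_n$. If $r>c/24$, then $\kappa(X)\geq1>\phi/(24L)$. Otherwise apply Lemma~\ref{l_trace} to $X$, and note that $z_r\leq r/2$. Except with probability $Ce^{-r/C}$,
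\[
b(z_r)\geq r/2,\qquad b(z_{200r})\leq9600r,\qquad\|Xe_1\|^2\geq c/2,
\]
where the last bound is Bernstein's inequality for the independent variables $X_{i1}^2$, which have mean one and satisfy (\ref{e_lin}). If $\sigma_n(X)^2\geq z_{200r}=200^2z_r$, then
\[
b(z_r)=\sum_i\frac{z_r}{\sigma_i(X)^2+z_r}\leq\sum_i\frac{2z_r}{\sigma_i(X)^2+z_{200r}}=\frac{2\,b(z_{200r})}{200^2}\leq0.48r,
\]
a contradiction. Hence $\kappa(X)^2\geq c/(2z_{200r})$, which gives $\kappa(X)\geq\phi/(1000L)$.

\item Establish (\ref{G1}). We use the matrix deviation inequality \cite{LMPV17}, \cite[section 9.1]{Ver18}: if $Y'$ has $k$ independent isotropic sub-Gaussian rows and $\mathcal T$ is a set of unit vectors, then with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{e_dev}
\sup_{v\in\mathcal T}\bigl|\|Y'v\|-\sqrt k\bigr|\leq C\Bigl(\Ex\sup_{v\in\mathcal T}g^Tv+t\Bigr).
\end{equation}
Here $g$ is a standard Gaussian vector. The constant $C$ depends only on the sub-Gaussian norm of the rows, which is bounded by (\ref{e_lin}).

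Fix $j$, and put $k\equiv c-j$ and $r\equiv k/C_1$ for a large constant $C_1$. We may assume $r\geq1$, since otherwise the probability bound below is trivial. Split $X_{:,1:j}$ into its leading $j$ rows $Y$ and its trailing $k$ rows $Y'$. Let $z\equiv12r^2/j$ and $B\equiv z(Y^TY+zI)^{-1}$. By Lemma~\ref{l_trace}, $\tr B\leq48r$ except with probability $Ce^{-r/C}$. Condition on such a $Y$, and let
\[
\mathcal T\equiv\{v:\|v\|=1,\ \|Yv\|^2\leq z\}.
\]
Every $v\in\mathcal T$ has $v^TB^{-1}v\leq2$, so the expectation in (\ref{e_dev}) is at most $\sqrt{2\tr B}\leq\sqrt{96r}$. With $t=\sqrt r$ and $C_1$ large, (\ref{e_dev}) gives $\|Y'v\|^2\geq k/4$ on $\mathcal T$. All other unit vectors have $\|Yv\|^2>z$. Thus, except with probability $Ce^{-k_j/C}$,
\[
\sigma_j(X_{:,1:j})^2\geq\min\{z,k/4\}\geq k_j^2/(Cc).
\]

\item Prove (i) and (ii). The $k_j$ are distinct integers larger than $c-n$. For fixed $L$, the failure probabilities in steps 1--3 therefore sum to at most $Ce^{-(c-n)/C}$. This proves (i).

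In (ii), $X$ is standard Gaussian. Choose $L$ so large that steps 1 and 2 fail with total probability at most $\delta/2$. Replace step 3 by the bound of \cite{CD05}, \cite[Proposition A.3]{HMT11}, which for $2\leq j\leq c$ implies
\[
\Pb\Bigl(\sigma_j(X_{:,1:j})\leq\frac{k_j}{K\sqrt c}\Bigr)\leq(e/K)^{k_j}.
\]
These probabilities sum to at most $\delta/2$ for large $K$. Condition (\ref{G1}) for $j=1$ follows from the one for $j=2$ after doubling $K$.

\item Compute a covariance. We turn to (iii). Let $f_{sa}\equiv\sqrt mF_{sa}$, and let $s_1,\dots,s_c$ be the sampled indices. Then $X=\sum_a\Xi_{aa}V_a$, where $V_a$ has rows $f_{s_ia}q_a^T$, so that $\|V_a\|_F^2\leq2c\|q_a\|^2$. Given $S$, the stacked rows of $X$ have a covariance matrix $\Gamma$ with blocks
\[
\Gamma_{ii'}=\sum_af_{s_ia}f_{s_{i'}a}\,q_aq_a^T.
\]
Since $F$ is orthogonal, $\Ex[f_{s_ia}f_{s_ia'}]$ is one for $a=a'$ and zero otherwise. Hence $\Ex\|\Gamma_{ii'}\|_F^2=\psi$ for $i\neq i'$.

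The diagonal blocks satisfy $\Gamma_{ii}-I=\sum_a(f_{s_ia}^2-1)q_aq_a^T$, which vanishes for the Walsh--Hadamard matrix. For the cosine matrix, $f_{sa}^2-1$ equals $f_{2s,a}/\sqrt2$ if $0<s<m/2$, equals $-f_{2m-2s,a}/\sqrt2$ if $s>m/2$, and is zero otherwise. Each row of $F$ occurs at most twice in this list, so
\[
\Ex\|\Gamma_{ii}-I\|_F^2\leq\frac1m\sum_s\Bigl\|\sum_af_{sa}q_aq_a^T\Bigr\|_F^2=\psi.
\]
Altogether, $\Ex\|\Gamma-I\|_F^2\leq c^2\psi$.

\item Compare with a Gaussian matrix. Let $G\in\real^{c\times n}$ be standard Gaussian, and let $\Phi$ be a function on $\real^{c\times n}$ that is 1-Lipschitz in the two-norm. We show by Lindeberg's replacement method that for every $\tau>0$,
\begin{equation}\label{e_clt}
|\Ex\Phi(X)-\Ex\Phi(G)|\leq4\tau\sqrt c+\frac{Cc^2\psi}{\tau^3}+c\sqrt\psi.
\end{equation}
The function $\Phi_\tau(M)\equiv\Ex\Phi(M+\tau G)$ differs from $\Phi$ by at most $\tau\Ex\|G\|\leq2\tau\sqrt c$. Its fourth derivative in a direction $V$ is at most $C\|V\|_F^4/\tau^3$ in magnitude, as is seen by placing one derivative on $\Phi$ and three on the Gaussian density. Let $X'\equiv\sum_ag_aV_a$ with independent standard Gaussian $g_a$. Condition on $S$, and replace $\Xi_{aa}$ by $g_a$ for one index at a time. The first three moments agree, so Taylor's theorem gives
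\[
|\Ex\Phi_\tau(X)-\Ex\Phi_\tau(X')|\leq C\tau^{-3}\,\Ex\sum_a\|V_a\|_F^4\leq Cc^2\psi/\tau^3.
\]
Given $S$, the matrix $X'$ is Gaussian with covariance $\Gamma$. Realize it by applying $\Gamma^{1/2}$ to the stacked rows of $G$. Then step 5 gives
\[
|\Ex\Phi(X')-\Ex\Phi(G)|\leq\Ex\|\Gamma^{1/2}-I\|_F\leq\Ex\|\Gamma-I\|_F\leq c\sqrt\psi,
\]
and (\ref{e_clt}) follows.

\item Prove (iii). Let $K_0$ be the constant in (ii) for failure probability $\delta/2$, and let $r_0\equiv\sqrt c/(2K_0\phi)$. Let $\Phi(M)$ be the minimum of $r_0$ and the two-norm distance from $M$ to the set of $K_0$-graded matrices. Then $\Ex\Phi(G)\leq\delta r_0/2$. Choose $\tau\equiv\delta/(48K_0\phi)$. If $K\psi c^{3/2}\phi^4\leq1$ with $K$ large in terms of $\delta$, then each of the three terms in (\ref{e_clt}) is at most $\delta r_0/6$. Thus $\Ex\Phi(X)\leq\delta r_0$. By Lemma~\ref{l_robust}, $\Phi(X)=r_0$ whenever $X$ is not $3K_0$-graded. This event therefore has probability at most $\delta$.

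\item Prove (iv). Row $s$ of $F\Xi'Q$ is $\sum_a\Xi'_{aa}F_{sa}q_a^T$. The fourth moment of its norm is at most $3(\sum_aF_{sa}^2\|q_a\|^2)^2\leq12n^2/m^2$. By Markov's inequality, the quantity $\psi$ for $F\Xi'Q$ is at most $24n^2/(\delta m)$, except with probability $\delta/2$. Condition on $\Xi'$, and apply (iii) with $\delta/2$.\qed
\end{enumerate}

\section{Lower bounds}\label{s_lower}
Section~\ref{s_gauss} shows that the rates for the deviation from orthonormality are attained, and Section~\ref{s_dct} that a single cosine transform can behave quadratically. These are statements about the model (\ref{e_model}), in which we choose the perturbation. They do not assert that a particular floating point run commits these errors.

Throughout, $E_1$ is the only nonzero error. The basic example changes a single element of the Gram matrix by a relative amount $\epsilon$, as one rounding would.

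\begin{lemma}\label{l_one}
Let $\rho\equiv\|A_1e_n\|\,\|e_n^TA_1^\dagger\|$ and $E_1=-\epsilon\,(G_1)_{nn}\,e_ne_n^T$ with $\epsilon>0$. Then $\epsilon_1\leq\epsilon$ and $\rho\leq\kappa(A_1D^{-1})$ for every positive diagonal $D$. Either the Cholesky factorization breaks down, or
\[
\|I-\hQ^T\hQ\|=\frac{\epsilon\rho^2}{1-\epsilon\rho^2}\geq\epsilon\rho^2.
\]
If $R_s$ is the triangular factor of $\Omega A$, then
\begin{equation}\label{e_rho}
\rho=\frac{\|Av\|}{R_{nn}},\qquad v\equiv\begin{bmatrix}-y\\1\end{bmatrix},\qquad y\equiv(\Omega A_{:,1:n-1})^\dagger\,\Omega Ae_n.
\end{equation}
\end{lemma}

\begin{proof}
The number $\rho$ is invariant under column scaling, and the norm of a row or column is at most that of the matrix. This proves the first two claims. Since $(R_2)_{nn}=1/\|e_n^TA_1^\dagger\|$, the perturbation multiplies $(R_2)_{nn}^2$ by $1-\epsilon\rho^2$ and leaves the other elements of $R_2$ unchanged. If $\epsilon\rho^2<1$, then $\hQ$ is $Q$ with its last column multiplied by $(1-\epsilon\rho^2)^{-1/2}$. Finally, (\ref{e_rho}) follows from $R_s^{-1}e_n=v/(R_s)_{nn}$ and $R_{nn}=(R_2)_{nn}(R_s)_{nn}$.
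\end{proof}

\subsection{Gaussian sketches}\label{s_gauss}
Part (a) below matches (\ref{e_sqrt}) and (\ref{e_linear}). Part (b) matches the factor $n\Lambda^2$ in (\ref{e_log}), for the kind of elementwise error bound that is used in step 6 of Section~\ref{s_mainproof}.

\begin{theorem}\label{t_sharp}
Let $A$ have rank $n$, let $\Omega$ be standard Gaussian with $c\geq n$, and let $0<\delta<1$. There is a constant $C$, depending only on $\delta$, such that with probability at least $1-\delta$ the following hold for all $\epsilon>0$.
\begin{enumerate}
\item[(a)] We have $\rho^2\geq\kappa(A_1)/C$. Thus $\kappa(A_1D^{-1})^2\geq\kappa(A_1)/C$ for every positive diagonal $D$, and the error in Lemma~\ref{l_one} causes breakdown or $\|I-\hQ^T\hQ\|\geq\epsilon\,\kappa(A_1)/C$.
\item[(b)] Some symmetric $E_1$ with $|(E_1)_{ij}|\leq\epsilon\|A_1e_i\|\,\|A_1e_j\|$ causes breakdown or $\|I-\hQ^T\hQ\|\geq\epsilon\,n\ln^2(\phi)/C$.
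\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove each part separately with an arbitrarily small failure probability. Since $A_1=QT^{-1}$, where $T$ is the triangular factor of the Gaussian matrix $\Omega Q$, we may assume $A=Q$.

(a) By (\ref{e_rho}) and rotational invariance, $\rho^2=1+\|y\|^2$ is distributed as $1+\chi^2_{n-1}/\chi^2_{c-n+2}$, with independent chi-squared variables. Hence $\rho^{-2}$ has a beta distribution with mean $(k_n+1)/(c+1)\leq2/\phi$. Markov's inequality gives $\rho^2\geq\phi/C$, while Theorem~\ref{t_prob}(ii) and Lemma~\ref{l_sqrt} give $\kappa(A_1)\leq C\phi$.

(b) Let $d_j\equiv\|A_1e_j\|$. The product $d_jT_{jj}$ is the quantity $\rho$ for the leading $j$ columns, so $\Ex(d_jT_{jj})^{-2}\leq2k_j/c$. By Bartlett's decomposition, $T_{jj}^2$ is $\chi^2_{k_j}$ distributed, and $T_{jn}$ is standard Gaussian for $j<n$. For large $C$, each of the inequalities
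\[
d_j|T_{jn}|\geq\frac{\sqrt c}{Ck_j},\qquad1\leq j\leq n,
\]
thus fails with probability at most $\delta/4$. By Markov's inequality, except with probability $\delta/2$, the indices for which it holds account for at least half of $\sum_j1/k_j\geq\ln\phi$. Then $x\equiv Te_n$ satisfies $\|A_1x\|=1$ and $\nu\equiv\sum_jd_j|x_j|\geq\sqrt n\ln(\phi)/C$. Take $E_1=-\epsilon ww^T$ with $w_j=d_j\operatorname{sign}(x_j)$. If $\hR_2$ exists, then $\|\hR_2x\|^2=1-\epsilon\nu^2$ and $\|\hQ\hR_2x\|=1$, so $\|\hQ\|^2-1\geq\epsilon\nu^2$.
\end{proof}

\subsection{A single cosine transform}\label{s_dct}
We now consider the sketch used in the experiments of \cite{GI24}, with an input that is well conditioned but coherent.

\begin{theorem}\label{t_dct}
Let $c\geq n\geq3$ and $m=M(n-1)$ with $M\geq3$ odd, and let $\Omega=\sqrt m\,SF\Xi$ with the cosine matrix $F$. There are deterministic matrices $A(\tau)\in\real^{m\times n}$, a constant $C$ that depends only on $m$, $n$ and $c$, and an event of probability at least
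\begin{equation}\label{e_event}
1-\frac{n^2}{m}-\frac1{n-2}\Bigl(1-\frac1{n-1}\Bigr)^{-c}
\end{equation}
on which, for all sufficiently small $\tau>0$, the sketch $\Omega A(\tau)$ has rank $n$, and
\[
\kappa(A(\tau))\leq C,\qquad\frac1{C\tau}\leq\rho\leq\kappa(A_1)\leq\frac C\tau.
\]
\end{theorem}

\begin{proof}
Let $p\equiv n-1$. There are three steps.
\begin{enumerate}
\item Find columns whose sketch is rank deficient. Let $H\in\real^{m\times p}$ consist of the columns of the identity whose indices $a$ satisfy $2a+1=M(2l+1)$, $0\leq l<p$. Row $s$ of $FH$ is a multiple of $\bigl(\cos(\pi s(2l+1)/(2p))\bigr)_l$. Up to sign, this vector depends only on the distance $t\in\{0,\dots,p\}$ from $s$ to the nearest multiple of $2p$, and it vanishes for $t=p$. The signs in $\Xi$ only scale the columns of $H$. Hence $\rank(\Omega H)<p$ if the samples miss one of the values $t=1,\dots,p-1$.

Each of these values has probability $1/p$. The number of missed values has mean $\lambda\equiv(p-1)(1-1/p)^c$. Its variance is at most $\lambda$, because the indicators are negatively correlated. So it is zero with probability at most $1/\lambda$. The first $n$ samples are distinct except with probability $n^2/m$. Thus the event
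\[
\rank(\Omega H)<p\qquad\text{and}\qquad\rank(\Omega)\geq n
\]
has probability at least (\ref{e_event}).

\item Choose a generic perturbation. Fix an outcome $\Omega$ in this event. Let $[N_1,N_0]$ be orthogonal, where the $d\geq1$ columns of $N_0$ span the null space of $\Omega H$. Let $P$ be the orthogonal projector onto $\range(\Omega H)^\perp$. Then $\rank(P\Omega)=\rank(\Omega)-(p-d)\geq d+1$. Therefore each of the conditions
\begin{equation}\label{e_generic}
\rank\bigl(P\Omega[ZN_0,w]\bigr)=d+1,\qquad(P\Omega ZN_0)^TP\Omega w\neq0
\end{equation}
holds for all $(Z,w)\in\real^{m\times p}\times\real^m$ outside the zero set of a nonzero polynomial. There are finitely many outcomes, so one pair $(Z,w)$ with $w\notin\range(H)$ satisfies (\ref{e_generic}) for all of them. Define $A(\tau)\equiv[H+\tau Z,w]$. Since $A(0)$ has rank $n$, the condition number $\kappa(A(\tau))$ stays bounded as $\tau\to0$.

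\item Let $\tau\to0$. We have
\[
\Omega(H+\tau Z)[N_1,N_0/\tau]\longrightarrow V\equiv[\Omega HN_1,\Omega ZN_0].
\]
By the first condition in (\ref{e_generic}), $[V,\Omega w]$ has full column rank. Hence $\sigma_n(\Omega A(\tau))\geq\tau/C$, and $\kappa(A_1)\leq\kappa(A(\tau))\,\kappa(\Omega A(\tau))\leq C/\tau$.

Write the least squares solution in (\ref{e_rho}) as $y=N_1y_1+N_0y_0/\tau$. Then $(y_1,y_0)$ converges to $V^\dagger\Omega w$. In particular $y_0\to(P\Omega ZN_0)^\dagger P\Omega w$, which is nonzero by the second condition in (\ref{e_generic}). Thus $\rho\geq\|y\|/\kappa(A(\tau))\geq1/(C\tau)$. The constants can be chosen uniformly over the finitely many outcomes.\qedhere
\end{enumerate}
\end{proof}

For $c=3n$, the sampling amount recommended in \cite{GI24}, the probability (\ref{e_event}) tends to one as $n\to\infty$ and $m/n^2\to\infty$. On this event, the error in Lemma~\ref{l_one} causes breakdown or a deviation of at least $\epsilon\,\kappa(A_1)^2/C^4$, and $\kappa(A_1)\to\infty$ as $\tau\to0$. For this sketch, therefore, no bound of the form $C(m,n,c)\,\epsilon\,\kappa(A_1)^q$ with $q<2$ holds for all inputs. The linear growth observed in \cite{GI24} is guaranteed for sub-Gaussian sketches, whereas for a single cosine transform it depends on the input.

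\end{document}
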